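# A SHORT PROOF OF CONVERGENCE OF THE BUILD-UP INTERIOR METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Key words:** linear programming, build-up method, affine scaling, sign patterns.

**Abbreviated title:** A Short Proof for the Build-Up Method

## Abstract

We give a short, self-contained proof of the main result of Dantzig and Ye on their *build-up* affine scaling method. Their assumptions are linear independence of every $m$ columns of the $m\times n$ constraint matrix, an interior dual starting point, primal feasibility, and primal and dual nondegeneracy. Under these, the method stops at an optimum or converges to one, however the promising columns are chosen. With any of their three ranking rules it stops after finitely many iterations. Like the original proof, ours disregards an error exit in the printed program, which we show to be faulty.

The difficult part has been to show that the iterates have a limit. We sort the iterations into finitely many classes by sign pattern. Within a class, one fixed primal estimate bounds the length of every step by a multiple of the gain in the objective, so the path has finite length. No subsequences, error bounds or determinants are needed. Primal nondegeneracy is used only for finite termination and for identifying the optimal basis and the convergence ratio.

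## 1. Steps of the Build-Up Algorithm

Let $A\in R^{m\times n}$ have columns $A_{.j}$. The problem to be solved is the pair

$$(\mathcal P)\qquad \text{minimize } cx \quad\text{subject to } Ax=b,\ x\ge 0, \tag{1.1}$$

$$(\mathcal D)\qquad \text{maximize } yb \quad\text{subject to } u=c-yA\ge 0. \tag{1.2}$$

Here $b,x$ are columns and $c,y,u$ are rows. If $x$ and $y$ are feasible, then $cx-yb=ux\ge0$, so both are optimal when $ux=0$. An index set used as a subscript selects columns or components.

Major iteration $t$ of the algorithm of Dantzig and Ye [2] begins at a point $y^t$ with $u^t=c-y^tA>0$.

**Step 1 (choose and test).** Choose a set $\beta$ of $m$ "promising" indices. If $A_\beta^{-1}b\ge0$ and $\pi=c_\beta A_\beta^{-1}$ satisfies $\pi A\le c$, stop. The basic solutions belonging to $\beta$ are then feasible and complementary, hence optimal.

**Step 2 (first addition).** Add one further index to $\beta$.

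**Step 3 (minor cycles).** With $D_\beta=\mathrm{Diag}(u^t_\beta)$, compute

$$\Delta=b^T(A_\beta D_\beta^{-2}A_\beta^T)^{-1},\qquad \bar\Delta=(\Delta b)^{-1/2}\Delta. \tag{2.1}$$

A constraint $j\notin\beta$ *blocks* if $\bar\Delta A_{.j}\ge u_j^t$. If any does, add to $\beta$ the first one met on the way from $y^t$ to $y^t+\bar\Delta$, and repeat Step 3.

**Step 4 (move).** Denote the final values by $\beta^t,\Delta^t,\bar\Delta^t$, and set

$$y^{t+1}=y^t+\bar\Delta^t, \tag{2.2}$$

$$x_j^t=\Delta^tA_{.j}/(u_j^t)^2\ \text{ for } j\in\beta^t,\qquad x_j^t=0\ \text{ for } j\notin\beta^t. \tag{2.3}$$

Our proof allows any index in Step 2. The program in [2] takes the first constraint met along a row of $A_\beta^{-1}$, and exits with the message "primal infeasible" if there is none. The proof in [2] does not consider this exit, and the theorem is false if it is kept as printed. For example, take $A=(1,-1)$, $b=1$, $c=(1,1)$ and $y^1=-1/2$, which satisfy all the assumptions of Section 3. The smallest slack gives $\beta=\{2\}$, and nothing blocks the direction $A_\beta^{-1}=-1$, although $x=(1,0)^T$ is feasible. We therefore replace the exit by the addition of an arbitrary index. Every run of the printed program that avoids the exit is a run of Steps 1–4.

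## 2. Motivation for the Proof

The main result of [2] consists of its Theorems 6 and 7. It is obtained by analyzing Dikin's algorithm [3], in which $\beta^t$ contains every index, and then adapting the analysis. Most of the work goes into showing that $y^t$ has a limit. Nested subsequences show that the iterates cluster at vertices. The vertices are then enclosed in disjoint balls, and jumps between balls are ruled out. This takes two theorems and six lemmas, and uses both kinds of nondegeneracy. Barnes [1] and Vanderbei, Meketon and Freedman [14] also assume both kinds. Dikin's own proof, presented by Vanderbei and Lagarias [13], needs only one, but treats the method with all constraints present.

The shortest route known to us goes through an inequality of Tseng and Luo [12], proved also by Monteiro, Tsuchiya and Wang [6] and by Saigal [8]. In our notation it reads

$$\|\bar\Delta\|\le K\,\bar\Delta b, \tag{3.0}$$

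with $K$ independent of the scaling. Lara, Gonzaga and Tunçel [5] study the best constant. For the related constraint-reduced methods of Tits, Absil and Woessner [10], convergence of the dual iterates to a single point was proved by He and Tits [4]. On this route the difficulty lies in (3.0), and the proofs of it that we know use Hoffman's error bound or determinantal formulas for weighted least squares.

Our contribution is to obtain (3.0) along the iterates from one identity, (5.1) below. We evaluate the gain at iteration $t$ with the primal estimate of *another* iteration that has the same signs. No terms cancel, and the coefficients do not depend on $t$. Sign patterns are a familiar tool for bounding scaled projections; see Stewart [9], O'Leary [7] and Todd [11]. We have not seen them used in this way, though so elementary an observation may have been made before.

The arguments that follow the existence of the limit are the classical ones. In particular, the proof that the primal limit is nonnegative and the proof of termination are essentially those of [2]. We give them in full and use no result from the references.

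## 3. Proof of Convergence of the Build-Up Algorithm

**Assumptions** (those of [2], which also supposes $c\neq0$):

(A0) $n>m$, $b\ne0$, and any $m$ columns of $A$ are linearly independent.

(A1) The starting point satisfies $c-y^1A>0$.

(A2) $(\mathcal P)$ is feasible.

(A3) Each feasible basic solution of $(\mathcal D)$ has exactly $m$ zero slacks.

(A4) Each basic solution of $Ax=b$, whatever its signs, has exactly $m$ nonzero components.

We first check that under (A0) and (A1) the steps can be carried out. Writing $\gamma_t=(\Delta^tb)^{1/2}$, we have $\gamma_t>0$ and

$$Ax^t=b; \tag{4.1}$$

$$y^{t+1}b-y^tb=\bar\Delta^tb=\gamma_t=\Big(\sum_{j=1}^n(u_j^tx_j^t)^2\Big)^{1/2}; \tag{4.2}$$

$$u_j^t-u_j^{t+1}=\bar\Delta^tA_{.j}=(u_j^t)^2x_j^t/\gamma_t\quad\text{for } j\in\beta^t; \tag{4.3}$$

$$u^{t+1}>0. \tag{4.4}$$

**Proof.** Suppose inductively that $u^t>0$. Since $A_\beta$ has rank $m$, the matrix inverted in (2.1) is positive definite, so $\Delta b>0$. Step 3 ends because each repetition enlarges $\beta$. For $\beta=\beta^t$, (2.1) and (2.3) give

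$$Ax^t=A_\beta D_\beta^{-2}A_\beta^T(\Delta^t)^T=b,\qquad \gamma_t^2=\Delta^tAx^t=\sum_j(u_j^tx_j^t)^2.$$

Together with $\bar\Delta^t=\Delta^t/\gamma_t$, these yield (4.1)–(4.3).

For $j\notin\beta^t$ we have $u_j^{t+1}>0$ because $j$ does not block. The set $\beta^t$ has at least $m+1$ indices, and by (A0) the nonzero vector $\Delta^t$ is orthogonal to at most $m-1$ columns. So the sum in (4.2) has at least two nonzero terms. Hence $|u_j^tx_j^t|<\gamma_t$ for every $j$, and (4.3) gives $u_j^{t+1}>0$ for $j\in\beta^t$. Q.E.D.

By (A2), $y^tb$ is bounded above. If the algorithm does not stop, (4.2) therefore gives

$$\sum_{t=1}^\infty\gamma_t<\infty. \tag{4.5}$$

**Theorem 1.** Assume (A0)–(A2). If the algorithm does not stop, then $y^t$ converges.

**Proof of Theorem 1.** Put iterations $s$ and $t$ in the same class if $\beta^s=\beta^t$ and $x^s,x^t$ have the same sign ($+$, $-$ or $0$) in every component. There are finitely many classes. Fix a class, its index set $\beta$, and one member $s$.

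Let $t$ be any member. By (4.3), for each $j\in\beta$ the number $\bar\Delta^tA_{.j}$ has the sign of $x_j^t$, which is the sign of $x_j^s$. Substituting $b=A_\beta x_\beta^s$ gives

$$\gamma_t=\bar\Delta^tb=\sum_{j\in\beta}(\bar\Delta^tA_{.j})\,x_j^s=\sum_{j\in\beta}|\bar\Delta^tA_{.j}|\,|x_j^s|. \tag{5.1}$$

Let $\delta$ be the smallest nonzero $|x_j^s|$. For $j\in\beta$ with $x_j^s=0$ we also have $\bar\Delta^tA_{.j}=0$, so

$$\gamma_t\ge\delta\,\|\bar\Delta^tA_\beta\|_1. \tag{5.2}$$

Since $A_\beta$ has a right inverse, it follows that $\|\bar\Delta^t\|\le K\gamma_t$, where $K$ depends only on the class. Taking the largest of these finitely many constants and using (4.5), we get $\sum_t\|y^{t+1}-y^t\|<\infty$. Q.E.D.

The next theorem contains Theorem 6 of [2].

**Theorem 2.** Assume (A0)–(A3), and let Step 1 use any rule. Either the algorithm stops with optimal solutions, or $x^t$ and $y^t$ converge to optimal solutions $\bar x$ and $\bar y$. In the second case, if (A4) also holds, there is a partition $(B,N)$ of the indices with $|B|=m$ such that, for $\bar u=c-\bar yA$,

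$$\bar x_B>0,\quad \bar u_B=0,\qquad \bar x_N=0,\quad \bar u_N>0. \tag{6.1}$$

**Proof of Theorem 2.** Suppose the algorithm does not stop. By Theorem 1, $y^t\to\bar y$, and $\bar u\ge0$. Let $Z=\{j:\bar u_j=0\}$. If $Z$ had more than $m$ indices, any $m$ of them would form a basis with basic solution $\bar y$, contrary to (A3). So $Z$ lies in a set $B$ of $m$ indices. Let $N$ be the complement of $B$.

For $j\notin Z$, (4.2) and (4.5) give $|x_j^t|\le\gamma_t/u_j^t\to0$. In particular $x_N^t\to0$, and so

$$x_B^t=A_B^{-1}(b-A_Nx_N^t)\to A_B^{-1}b. \tag{6.2}$$

Thus $x^t$ tends to the basic solution $\bar x$ of $B$, and $\bar x$ vanishes outside $Z$.

Suppose $\bar x_r<0$. Then $r\in Z$, so $u_r^t\to0$. But for all large $t$ we have $x_r^t<0$, hence $r\in\beta^t$ by (2.3), hence $u_r^{t+1}>u_r^t>0$ by (4.3). This is a contradiction. Therefore $\bar x\ge0$, and since $\bar u\bar x=0$, both limits are optimal.

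Under (A4), $\bar x_j\neq0$ for every $j\in B$. Hence $Z=B$, and (6.1) follows. Q.E.D.

The asymptotic ratio established in [2] follows as well.

**Theorem 3.** Assume (A0)–(A4). If the algorithm does not stop, then

$$\limsup_{t\to\infty}\ \frac{\bar yb-y^{t+1}b}{\bar yb-y^tb}\le1-\frac1{\sqrt m}. \tag{7.1}$$

**Proof of Theorem 3.** For large $t$ we have $x_B^t>0$. By (6.1), (4.2) and the Cauchy–Schwarz inequality,

$$0<\bar yb-y^tb=\sum_{j\in B}u_j^t\bar x_j\le\gamma_t\Big(\sum_{j\in B}(\bar x_j/x_j^t)^2\Big)^{1/2}. \tag{7.2}$$

The last factor tends to $\sqrt m$, and the ratio in (7.1) equals $1-\gamma_t/(\bar yb-y^tb)$. Q.E.D.

## 4. Proof of Finite Convergence of the Build-Up Algorithm

Each of the three rules of [2] assigns a score to every column, and Step 1 takes the $m$ highest:

**Rule 1:** $1/u_j^t$.

**Rule 2:** $x_j^{t-1}$.

**Rule 3:** $x_j^{t-1}/u_j^t$.

Ties may be broken arbitrarily, and Rules 2 and 3 may make any choice at $t=1$. The following is Theorem 7 of [2].

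**Theorem 4.** Assume (A0)–(A4). With any of Rules 1–3, the algorithm stops after finitely many iterations with optimal solutions of $(\mathcal P)$ and $(\mathcal D)$.

**Proof of Theorem 4.** Suppose it does not stop. By Theorem 2 and (6.1), the scores have these limits:

| | Rule 1 | Rule 2 | Rule 3 |
|---|---|---|---|
| $j\in B$ | $+\infty$ | $\bar x_j>0$ | $+\infty$ |
| $j\in N$ | $1/\bar u_j$ | $0$ | $0$ |

Under each rule, every index of $B$ eventually outranks every index of $N$. Step 1 then chooses $\beta=B$ and finds $A_B^{-1}b=\bar x_B>0$ and $\pi=\bar y$, which is feasible. So the algorithm stops, a contradiction. Q.E.D.

## References

[1] E. R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems," *Mathematical Programming* **36** (1986) 174–182.

[2] G. B. Dantzig and Y. Ye, "A build-up interior method for linear programming: affine scaling form," Technical Report SOL 90-4, Department of Operations Research, Stanford University (Stanford, CA, 1990).

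[3] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* **8** (1967) 674–675.

[4] M. Y. He and A. L. Tits, "Infeasible constraint-reduced interior-point methods for linear optimization," *Optimization Methods and Software* **27** (2012) 801–825.

[5] H. J. Lara, C. C. Gonzaga and L. Tunçel, "On the limiting properties of the affine-scaling directions," Research Report CORR 2003-24, University of Waterloo (Waterloo, Ontario, 2003; revised 2004).

[6] R. D. C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research* **47** (1993) 443–482.

[7] D. P. O'Leary, "On bounds for scaled projections and pseudoinverses," *Linear Algebra and its Applications* **132** (1990) 115–117.

[8] R. Saigal, "A simple proof of a primal affine scaling method," *Annals of Operations Research* **62** (1996) 303–324.

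[9] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* **112** (1989) 189–193.

[10] A. L. Tits, P.-A. Absil and W. P. Woessner, "Constraint reduction for linear programs with many inequality constraints," *SIAM Journal on Optimization* **17** (2006) 119–146.

[11] M. J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Operations Research* **38** (1990) 1006–1018.

[12] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* **56** (1992) 301–319.

[13] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* **114** (1990) 109–119.

[14] R. J. Vanderbei, M. S. Meketon and B. A. Freedman, "A modification of Karmarkar's linear programming algorithm," *Algorithmica* **1** (1986) 395–407.
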